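# A Short Proof of Gradient Convergence for Fair Oblique Decision Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

*Aranyani* (Basu Roy Chowdhury et al., 2024) trains oblique decision trees on a data stream and estimates the gradient of a group fairness penalty from running averages. Its main theorem bounds the average squared gradient norm by $\epsilon+2^{2h-2}\lambda^2\delta^2B^2$ for a tree of height $h$. We give a short, self-contained proof of this bound. The penalty gradients of different nodes are bounded and orthogonal, so Pythagoras' theorem replaces both estimation lemmas of the original argument. The proof needs no compact parameter set, and it lowers the factor $2^{2h-2}$ to $2^h-1$. The theorem as printed requires two corrections: the time horizon must be tied to the step size, and the gradient being measured must exclude the sampling noise. We show by example that the printed statement is false, and we prove the corrected one.

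## 1 Introduction

A group fairness penalty compares the average behavior of a model on different groups, so its gradient cannot be read off a single sample. Basu Roy Chowdhury et al. (2024), whom we call *the source*, address this by keeping running averages at each node of a soft decision tree. These averages were accumulated under old parameter values, and the resulting gradient is biased.

The main theorem of the source (Theorem 1, restated there as Theorem 2) says that training converges up to an error floor despite this bias. Its proof has three layers. One lemma bounds the staleness of the averages, using smoothness of the activation and compactness of the parameter set. A second lemma passes this bound through the two regimes of the Huber loss. The errors are then added over the nodes and inserted into a convergence result of Ajalloeian & Stich (2020).

In this paper, we show that the stale averages never need to be compared with the current ones. The true penalty gradient and its estimate both lie in one ball around the origin, and the squared diameter of this ball is already at most the claimed floor. What remains is the standard descent calculation, which we write out in full.

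The paper has four parts: (a) we recall the tree model (Section 2), (b) we specify the objective and the online update (Section 3), (c) we state the results and compare them with the printed theorem (Section 4), and (d) we discuss earlier work (Section 5). The entire convergence proof is in Appendices A.2 and A.3.

## 2 Oblique Decision Trees

As in the analysis of the source, we work with a single complete tree.

**Definition 1** (Soft-routed oblique tree). A tree of height $h\ge1$ has $2^h-1$ internal nodes. Node $(i,j)$ has its own weight vector $\mathbf w_{ij}$ and sends an input $\mathbf x$ left with probability $n_{ij}(\mathbf x)=g(\mathbf w_{ij}^\top\mathbf x)\in[0,1]$, and right otherwise. The prediction $f(\mathbf x)$ is the expected value of the vector stored at the leaf reached.

An intercept is treated as the weight of a constant input coordinate; Appendix A.3 also discusses keeping it separate. We collect all trained parameters in a vector $\Theta$ and use the Euclidean norm. The only structural fact we need is that $\nabla_\Theta n_{ij}$ vanishes outside the block of coordinates $\mathbf w_{ij}$. The source calls this *parameter isolation*.

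## 3 Fair Oblique Decision Forests

### 3.1 Problem Formulation

At time $t=0,1,\dots$ the learner receives an input $\mathbf x_t$, a label $y_t$, and a protected attribute $a_t\in\{0,1\}$. The disparity at node $(i,j)$ is
$$\mathcal F_{ij}=\mathbb E[n_{ij}(\mathbf x)\mid a=0]-\mathbb E[n_{ij}(\mathbf x)\mid a=1].$$

### 3.2 Offline Setting

For a task loss $\mathcal L$ and parameters $\lambda\ge0$ and $\delta>0$, the overall objective is
$$\mathcal L_o(\Theta)=\mathbb E[\mathcal L(f(\mathbf x),y)]+\lambda\sum_{i,j}H_\delta(\mathcal F_{ij}).$$
Here $H_\delta$ is the loss of Huber (1964), equal to $s^2/2$ for $|s|\le\delta$ and to $\delta(|s|-\delta/2)$ otherwise. In particular, $|H_\delta'|\le\delta$. (The source prints the second branch as $\delta|s-\delta/2|$, but its gradient formula agrees with the standard function.) The true gradient is
$$G(\Theta)=\nabla\mathbb E[\mathcal L(f(\mathbf x),y)]+r(\Theta),\qquad r(\Theta)=\lambda\sum_{i,j}H_\delta'(\mathcal F_{ij})\,\nabla\mathcal F_{ij}.$$

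### 3.3 Online Setting

For each group, Aranyani keeps the running averages of $n_{ij}(\mathbf x_s)$ and $\nabla n_{ij}(\mathbf x_s)$ over that group's samples with $s\le t$. Each term is evaluated at the parameters $\Theta_s$ in use when the sample arrived, and an empty average is zero. Taking differences between the groups gives $\widehat{\mathcal F}_{ij}$ and $\widehat{\nabla\mathcal F}_{ij}$. Starting from a given $\Theta_0$, the update is $\Theta_{t+1}=\Theta_t-\gamma\widehat G_t$, where
$$\widehat G_t=\nabla\mathcal L(f(\mathbf x_t),y_t)+\hat r_t,\qquad \hat r_t=\lambda\sum_{i,j}H_\delta'(\widehat{\mathcal F}_{ij})\,\widehat{\nabla\mathcal F}_{ij}.$$

Let $\mathbb E_t$ denote expectation given the samples before time $t$. We write $G_t=G(\Theta_t)$ for the true gradient and $\overline G_t=\mathbb E_t\widehat G_t$ for the estimated gradient without its noise. The bias is $b_t=\overline G_t-G_t$.

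## 4 Theoretical Analysis

In this section, we state our results under the assumptions of Appendix A.1, all of which are used in the source's proof. The constant $B$ is the input bound, $L$ is the smoothness constant of $\mathcal L_o$, $F$ is the initial optimality gap, and $(M,\sigma^2)$ bound the noise. We put
$$\zeta^2=(2^h-1)\lambda^2\delta^2B^2 .$$
This never exceeds the source's floor $2^{2h-2}\lambda^2\delta^2B^2$, because
$$2^{2h-2}-(2^h-1)=(2^{h-1}-1)^2. \tag{1}$$

**Lemma 1** (Total Estimation Error). *For every $\Theta$ and every history of the stream, $\|\hat r_t-r(\Theta)\|\le\zeta$.*

This lemma (proof in Appendix A.2) treats all nodes at once, however old the averages are. Next, we use it to bound
$$\Psi_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|G_t\|^2\qquad\text{and}\qquad\overline\Psi_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\overline G_t\|^2 .$$

**Theorem 1** (Gradient Norm Convergence). *Let $T\ge1$ and $\gamma>0$, and suppose that $\eta:=\gamma L(M+1)\le1$. Then*
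$$\Psi_T\le\frac{2F}{\gamma T}+\gamma L\sigma^2+\zeta^2, \tag{2}$$
*and, if $\eta<1$,*
$$\overline\Psi_T\le\frac{2F}{\gamma T}+\gamma L\sigma^2+\frac{\zeta^2}{1-\eta}. \tag{3}$$
*In particular, for every $\epsilon>0$, every $\gamma\le\gamma_*:=\min\left(\frac1{(M+1)L},\frac{\epsilon}{2L\sigma^2}\right)$, and every $T\ge\frac{4F}{\gamma\epsilon}$,*
$$\Psi_T\le\epsilon+(2^h-1)\lambda^2\delta^2B^2\le\epsilon+2^{2h-2}\lambda^2\delta^2B^2. \tag{4}$$

The proof is in Appendix A.3. Equation 2 is the inequality at which the source's proof arrives, with a smaller floor. By Equation 3, the estimated gradient also satisfies the source's bound $\overline\Psi_T\le\epsilon+2^{2h-2}\lambda^2\delta^2B^2$ for every $h$, once $\gamma$ is small and $\gamma T$ is large. For $h\ge2$ it suffices to add $\eta\le1/4$ to the conditions of Equation 4, since $\frac43(2^h-1)\le2^{2h-2}$.

**Relation to the printed statement.** Theorem 1 departs from the source's wording in two places.

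First, the source writes $\widehat G(\Theta_t)$ in the definition of $\Psi_T$, while the result it invokes concerns $G_t$. Its symbol could also mean $\overline G_t$ or the noisy vector $\widehat G_t$. Theorem 1 covers $G_t$ and $\overline G_t$. No such bound holds for $\widehat G_t$, whose second moment includes the noise variance at every step.

Second, the source allows every $\gamma\le\gamma_*$ together with every
$$T\ge\max\left(\frac{4FL(M+1)}{\epsilon},\frac{4FL\sigma^2}{\epsilon^2}\right). \tag{5}$$
This cannot suffice, since the iterates stay near $\Theta_0$ when $\gamma\to0$ with $T$ fixed. The source's proof uses $2F/(\gamma T)\le\epsilon/2$, which is exactly our condition on $T$. At $\gamma=\gamma_*$, our condition is Equation 5 with the second $4$ replaced by $8$.

The next result (proof in Appendix A.4) shows that no choice of admissible step size rescues Equation 5. It plays no part in the proof of Theorem 1.

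**Proposition 1** (Failure of the Printed Horizon). *For each of $G_t$, $\overline G_t$ and $\widehat G_t$, there are a problem satisfying the assumptions, an $\epsilon>0$, and a $T$ satisfying Equation 5, such that the expected squared norm averaged over $t<T$ exceeds $\epsilon+2^{2h-2}\lambda^2\delta^2B^2$ for every $\gamma\in(0,\gamma_*]$.*

## 5 Related Works

**Fair oblique forests.** The algorithm and the convergence claim are due to Basu Roy Chowdhury et al. (2024), and theirs is the only earlier proof we know. The bound $B/4$ on node gradients comes from that proof. They also remark, in the proof of their Lemma 5, that parameter isolation keeps the gradients of individual nodes small. Their estimates nevertheless add the nodes by the triangle inequality. Their conference poster displays a floor with the factor $2^{h-2}$, of the same order as ours. We know of no proof of that constant and do not claim it.

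**Biased stochastic gradients.** Summing the smoothness inequality is the standard analysis of nonconvex stochastic gradient descent (Ghadimi & Lan, 2013). The noise model and the calculation leading from a bias bound to Equation 2 are those of Ajalloeian & Stich (2020). We carry out their calculation conditionally on the past, because the bias here depends on the whole history. Demidovich et al. (2023) compare assumptions on biased estimators, and Shyam & Bullins (2026) give lower bounds for oracles with bounded bias. Our simplification lies in the bias estimate.

## 6 Conclusion

The convergence bound for Aranyani follows from three facts: the Huber derivative is bounded, averaging preserves a norm bound, and different nodes use different coordinates. They give an error floor that is linear in the number of nodes, with no analysis of staleness and no distinction between the regimes of the Huber loss.

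## A Theoretical Proofs

### A.1 Assumptions

- **(A1)** The samples are i.i.d., and the sampled task gradient is an unbiased estimate of $\nabla\mathbb E[\mathcal L(f(\mathbf x),y)]$.
- **(A2)** The node gradients satisfy $\|\nabla n_{ij}(\mathbf x)\|\le B/4$. This holds when $\|\mathbf x\|\le B$ and $|g'|\le1/4$, as for the sigmoid.
- **(A3)** On a convex set containing the iterates, $G$ is $L$-Lipschitz and $\mathcal L_o\ge\mathcal L_o^*$. We put $F=\mathcal L_o(\Theta_0)-\mathcal L_o^*$.
- **(A4)** The noise satisfies $\mathbb E_t\|\widehat G_t-\overline G_t\|^2\le M\|\overline G_t\|^2+\sigma^2$.

The source uses (A2) in the proof of its Lemma 4 and (A3) in the proof of its theorem. We do not need its compact parameter set, its unit-norm leaves, or its smoothness constant for $g$.

### A.2 Proof of Lemma 1

*Proof.* Each of $r(\Theta)$ and $\hat r_t$ is a sum of $2^h-1$ terms of the form $\lambda H_\delta'(s)(p-q)$, one per node. Here $p$ and $q$ are averages of gradients of that node, or zero. By (A2), $\|p\|,\|q\|\le B/4$, so each term has norm at most $\lambda\delta B/2$. The terms occupy disjoint blocks of coordinates and are therefore orthogonal. By Pythagoras' theorem, both sums have norm at most $\sqrt{2^h-1}\,\lambda\delta B/2=\zeta/2$. Their difference thus has norm at most $\zeta$. $\square$

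### A.3 Proof of Theorem 1

*Proof.* By (A1), $b_t=\mathbb E_t[\hat r_t-r(\Theta_t)]$, so Lemma 1 gives $\|b_t\|\le\zeta$. With (A3) and (A4), this also shows inductively that the iterates have finite second moments.

By (A4), $\mathbb E_t\|\widehat G_t\|^2\le(M+1)\|\overline G_t\|^2+\sigma^2$. Smoothness therefore gives
$$\mathbb E_t\mathcal L_o(\Theta_{t+1})-\mathcal L_o(\Theta_t)\le-\gamma\langle G_t,\overline G_t\rangle+\frac{L\gamma^2}{2}\mathbb E_t\|\widehat G_t\|^2\le-\frac\gamma2\left(Q_t-\gamma L\sigma^2\right),$$
where $Q_t=2\langle G_t,\overline G_t\rangle-\eta\|\overline G_t\|^2$. Taking expectations and summing over $t$, we obtain
$$\frac1T\sum_{t=0}^{T-1}\mathbb E\,Q_t\le\frac{2F}{\gamma T}+\gamma L\sigma^2 .$$
Equations 2 and 3 follow by completing the square in two ways:
$$
\begin{aligned}
Q_t&=\|G_t\|^2+(1-\eta)\|\overline G_t\|^2-\|b_t\|^2&&\ge\ \|G_t\|^2-\zeta^2,\\
Q_t&=\|\overline G_t\|^2+(1-\eta)\|\overline G_t\|^2-2\langle\overline G_t,b_t\rangle&&\ge\ \|\overline G_t\|^2-\frac{\zeta^2}{1-\eta}.
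\end{aligned}
$$
Under the conditions of Equation 4, both $2F/(\gamma T)$ and $\gamma L\sigma^2$ are at most $\epsilon/2$. Equations 1 and 2 then give the claim. $\square$

**Discussion.** Orthogonality also repairs a step of the original argument. The proof of the source's Lemma 3 uses $\|\nabla\mathcal F_{ij}\|\le B/4$, but this norm can equal $B/2$: take a sigmoid node with zero weight and inputs $\pm B$ according to the group. With the valid bound $B/2$, adding the nodes by the triangle inequality gives the factor $(2^h-1)^2$, which exceeds $2^{2h-2}$ for $h\ge2$.

The smaller floor recovers the printed horizon when $\epsilon$ is small. If $\gamma=\gamma_*$ and $T$ satisfies Equation 5, then $\gamma T\ge2F/\epsilon$, so Equation 2 gives $\Psi_T\le3\epsilon/2+\zeta^2$. By Equation 1, this implies the source's bound whenever $\epsilon\le2(2^{h-1}-1)^2\lambda^2\delta^2B^2$.

Finally, the source's bound $B/4$ omits the derivative with respect to an intercept, unless the constant coordinate is counted in $B$. Suppose that sigmoid nodes have an intercept that is not counted in $B$. The extra coordinate of $p-q$ is then a difference of two numbers in $[0,1/4]$, and the same proof works with $\zeta^2=(2^h-1)\lambda^2\delta^2(B^2+1/4)$. This is still below the source's floor for $h\ge2$ and $B\ge1$.

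### A.4 Proof of Proposition 1

*Proof.* We take $h=L=\sigma=\epsilon=\delta=B=1$, $M=0$ and $0<\lambda<1/3$. Then $\gamma_*=1/2$, Equation 5 reads $T\ge4F$, and the claimed bound is $1+\lambda^2$. By Jensen's inequality, an example for $\overline G_t$ is also one for $\widehat G_t$.

**Construction.** Use one sigmoid node with scalar weight $w$, no intercept, and fixed leaves $\pm1$, so that $f(x)=\tanh(wx/2)$. For a small $\tau>0$, let $(a,x)=(1,1)$ with probability $\tau$, and $(a,x)=(0,\tau)$ otherwise. Let $\xi=\pm\sqrt{1-\tau}$ with an independent fair sign, and take the label $y=(x,\xi)$.

The fairness penalty is $P(w)=\frac\lambda2(g(w)-g(\tau w))^2$. Since $f(x)$ and $y$ determine $w$, we may choose the task loss
$$\mathcal L(f(x),y)=\tfrac12(w-c)^2-P(w)+\xi w .$$
We use $c=0$ for $\Psi_T$ and $c=5$ for $\overline\Psi_T$. Then $\mathcal L_o=(w-c)^2/2$, and starting at $w_0=c+\sqrt{T/2}$ makes $T=4F$.

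Given the past, $\hat r_t$ depends only on $a_t$ and lies in $[-1/2,1/2]$. Its conditional variance is thus at most $\tau$, and it is independent of $\xi_t$, so (A4) holds. The iterates up to time $T$ are bounded, so the source's compactness assumption holds too.

**Reduction to $\tau=0$.** For fixed $\lambda$ and $T$, both $\Psi_T$ and $\overline\Psi_T$ are finite sums over histories, and they extend continuously to $(\tau,\gamma)\in[0,1/2]^2$. By compactness, it suffices to prove the strict inequality at $\tau=0$ for all $\gamma\in[0,1/2]$.

At $\tau=0$ only the input $0$ occurs, so $\hat r_t=0$. Put $u_t=w_t-c$ and $r_t=\lambda\rho(w_t)$, where $\rho=(g-\frac12)g'$. Then
$$G_t=u_t,\qquad\overline G_t=u_t-r_t,\qquad u_{t+1}=(1-\gamma)u_t+\gamma r_t-\gamma\xi_t .$$
Since $|r_t|\le\lambda$ and $\xi_t=\pm1$, it follows that
$$|\mathbb Eu_t-(1-\gamma)^tu_0|\le\lambda,\qquad|u_t-(1-\gamma)^tu_0|\le2. \tag{6}$$
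Below, $o(1)$ refers to $T\to\infty$ with $\lambda$ fixed, uniformly in $\gamma$.

**Steps $\gamma\le1/4$.** By Equation 6, both $\mathbb EG_t$ and $\mathbb E\overline G_t$ are at least $(3/4)^t\sqrt{T/2}-2\lambda$. Hence both averages are at least
$$\frac12\sum_{t\ge0}(9/16)^t-o(1)=\frac87-o(1),$$
which exceeds $1+\lambda^2$ for large $T$.

**Steps $1/4\le\gamma\le1/2$.** Let $C=\frac1T\sum_{t<T}\mathbb E[u_tr_t]$. Squaring the recursion, taking expectations and summing gives
$$\gamma(2-\gamma)\Psi_T\ge\frac{u_0^2-\mathbb Eu_T^2}{T}+\gamma^2+2\gamma(1-\gamma)C .$$
The first term on the right is $1/2-o(1)$ by Equation 6, and $1/2+\gamma^2\ge\gamma(2-\gamma)$. Using also $\overline\Psi_T\ge\Psi_T-2C$, we get
$$\Psi_T\ge1+\frac{2(1-\gamma)}{2-\gamma}C-o(1),\qquad\overline\Psi_T\ge1-\frac{2}{2-\gamma}C-o(1). \tag{7}$$

The first $O(\log T)$ steps contribute $o(1)$ to $C$, and after them $|u_t|\le3$ by Equation 6. Moreover, $|u_t|\ge1/4$ with probability at least $1/2$, because the two signs of $\xi_{t-1}$ give values $2\gamma$ apart. The following estimates therefore hold with an absolute constant $k>0$.

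- For $c=0$, we have $u\rho(u)>0$ whenever $u\ne0$. Hence $C\ge k\lambda-o(1)$, and Equation 7 gives $\Psi_T\ge1+\frac23k\lambda-o(1)$.
- For $c=5$, write $\rho=s(\frac14-s^2)$ with $s=g-\frac12$. On $[2,8]$ we have $s>1/\sqrt{12}$, so $\rho$ is strictly decreasing there. Thus $u(\rho(5+u)-\rho(5))<0$ for $0<|u|\le3$. By Equation 6, the remaining term $\lambda\rho(5)\mathbb Eu_t$ has average at most $\lambda^2+o(1)$. Hence $C\le-k\lambda+\lambda^2+o(1)$, and for $\lambda<k$ Equation 7 gives $\overline\Psi_T\ge1+k\lambda-\lambda^2-o(1)$.

Choosing $\lambda<\min(k/2,1/3)$ and then $T$ large makes each lower bound exceed $1+\lambda^2$. $\square$

In this example, $\mathbb E\|\widehat G_t\|^2\ge1-\tau$ for every $t$ and every step size. So when $\epsilon+\lambda^2<1-\tau$, no horizon makes the bound true for the noisy gradient.
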